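# THE EXTRAPOLATION HORIZON OF A BOUNDED INSTRUMENT

Claude

*Autonomous unpublished manuscript*

## Minimax Rates for Nonparametric Instrumental Regression with an Additive First Stage

**Abstract**

We derive minimax rates for nonparametric instrumental regression from the law of the first stage, without link or source conditions. The regressor is $X=Z+V$ with $V$ independent of $Z$, and $Z$ has a density bounded above and below on a compact interval. The structural error is mean independent of $Z$, and the structural function is bounded with $s$ bounded derivatives.

When $V$ is logistic, the minimax error at a point is of order $(\log T)^{-s}$. When $V$ is Student, the model is still identified and its spectrum is still geometric. Yet every nonzero compactly supported linear functional of order less than $s$ has a minimax error that is a power of $1/\log\log T$. We find the power and the exact constant, and neither depends on $s$. For point values, a lower bound of this type holds whenever $V$ has a finite mean, a Pareto-type tail and a characteristic function bounded below in modulus by an exponential. Adding Gaussian noise to a Student error makes the spectrum decay faster, but improves the pointwise rate to a power of $1/\log T$.

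For the logistic and Student designs we also find the order of the tail sums of the squared $L^2$ norms of the Sobolev eigenfunctions. Geometric decay of these norms is impossible in any design.

**Keywords and phrases:** Instrumental Variable, Ill-posed Inverse Problems, Minimax Rate, Limited Support, Fat Tails, Analytic Continuation, Tikhonov Regularization.

**JEL classification:** C13, C14, C26.

## 1 Introduction

Nonparametric instrumental regression recovers a function $\varphi_0$ from the restriction $E[Y-\varphi_0(X)\mid Z]=0$. Newey and Powell (2003), Hall and Horowitz (2005) and Darolles, Fan, Florens and Renault (2011) treat it as an ill-posed inverse problem. Its difficulty is usually summarized by the spectrum of the conditional expectation operator. Over classes of finite smoothness, a hyperbolic spectrum is associated with polynomial rates and a geometric spectrum with logarithmic rates.

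This summary needs an assumption that aligns the operator with the notion of smoothness. Gagliardini and Scaillet (GS, 2006) make the missing ingredient visible. The risk of their Tikhonov Regularized (TiR) estimator depends on the eigenvalues $\nu_j$, and also on the $L^2$ norms $\|\phi_j\|$ of eigenfunctions normalized in a Sobolev space. GS postulate a decay law for these norms and note the lack of a theory for it. They also observe that the rate may vary with the point of evaluation. Behind both remarks lies one question: given an actual distribution of regressor and instrument, how well can $\varphi_0$ be estimated?

This paper answers that question for a class of additive first stages $X=Z+V$, with $V$ independent of $Z$ and $\varphi_0$ bounded and smooth. Our main case is a bounded instrument whose density is bounded above and below. We obtain three groups of results.

First, fat tails force doubly logarithmic rates. Suppose that $V$ has a finite mean, a Pareto-type right tail, and a characteristic function bounded below in modulus by an exponential. With a bounded instrument, no estimator of $\varphi_0(x)$ has a worst-case error of smaller order than $P[V>\log\log T]$ (Theorem 1). This holds at every $x$, including the center of the data, and even over analytic functions.

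Second, we obtain sharp results for a class of symmetric errors whose characteristic function decays like $e^{-b|\xi|}$ and continues to a half-plane. It contains the logistic, normal inverse Gaussian and Student laws. The highest frequency that can be resolved at $x$ is of order $e^{-\pi|x|/2b}\log T$ (Theorem 2). Information therefore ends at the *horizon*

$$R_T=\frac{2b}{\pi}\log\log T. \tag{1}$$

For Student errors and functions bounded by $B$, the minimax root mean squared error at any fixed point is

$$B\,P[\,|V|>R_T\,]\,(1+o(1)).$$

Theorem 3 gives the corresponding constant for all local linear functionals, such as contrasts, derivatives and averages over an interval.

Third, the spectrum is a poor guide to these rates. The logistic and Student designs both have geometric spectra. They differ in the second sequence of GS: the sum $\sum_{j>n}\|\phi_j\|^2$ is of order $1/n$ in the first design and a power of $1/\log n$ in the second (Theorem 5). Adding Gaussian noise to a Student error even reverses the usual ordering, since it gives a faster spectral decay and a better pointwise rate (Proposition 6).

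Section 2 presents the setting and the related literature. Section 3 gives the general lower bound, Section 4 the sharp rates, and Section 5 the spectral results. Section 6 concludes. All proofs are in the Appendices.

## 2 Instrumental regression with an additive first stage

### 2.1 The model and the risk

We observe $T$ independent copies of $(Y,X,Z)\in\mathbb R^3$ with

$$E[Y-\varphi_0(X)\mid Z]=0,\qquad E[Y^2]\le B^2+1,\qquad \varphi_0\in\Theta. \tag{2}$$

For an integer $s\ge1$ and $B>0$, the parameter set is

$$\Theta=\{\varphi\in W^{s,\infty}(\mathbb R):\ \|\varphi^{(i)}\|_\infty\le B,\ i=0,\dots,s\}.$$

Bounded smooth functions on the line are natural for Engel curves, as in Blundell, Chen and Kristensen (2007).

**Assumption 1 (Additive first stage):** *$X=Z+V$, where $V$ is independent of $Z$.*

**Assumption 2 (Bounded instrument):** *$Z$ takes values in $[-1,1]$, and its density there is bounded and bounded away from zero.*

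Any other compact interval reduces to $[-1,1]$ by an affine change of variable. We write $\chi(\xi)=E[e^{i\xi V}]$ and

$$Ah(z)=E[h(z+V)],\qquad z\in\mathbb R.$$

Thus $Ah$ is defined on the whole line, although the data reveal it only on the support of $Z$.

A *local functional* is a map $L\varphi=\sum_{i<s}\int\varphi^{(i)}d\mu_i$, where the $\mu_i$ are finite signed measures with compact support. Its minimax error is

$$\mathcal R_T(L)=\inf_{\hat L}\ \sup\ E\big[(\hat L-L\varphi_0)^2\big]^{1/2}.$$

The supremum is over all distributions and all $\varphi_0$ satisfying (2), with the law of $(X,Z)$ held fixed. We write $\mathcal R_T(x)$ when $L\varphi=\varphi(x)$. Our lower bounds hold even if the law of $(X,Z)$ is known. Our estimator uses only the support of $Z$ and the set $\Theta$.

The letters $c,C$ denote positive constants that may change from line to line. The relation $\asymp$ means that a ratio is bounded above and below, and $\sim$ that it tends to one.

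### 2.2 The first-stage error

The sharp results use the following class.

**Assumption 3 (Regular error):** *$V$ is symmetric. The restriction of $1/\chi$ to $(0,\infty)$ extends to a function $r$ that is holomorphic for $\operatorname{Re}\xi>0$ and continuous for $\operatorname{Re}\xi\ge0$. For some $b,\tau_0,\varepsilon>0$ and some integer $p\ge0$:*

(i) $|r(\xi)|\le C(1+|\xi|)^pe^{b\operatorname{Re}\xi}$ *for* $\operatorname{Re}\xi\ge0$;

(ii) $|r(\xi)|\ge c(1+|\xi|)^{-p}e^{b\operatorname{Re}\xi}$ *for* $\operatorname{Re}\xi\ge0$, $|\operatorname{Im}\xi|\le\tau_0$;

(iii) $q(t):=\pi^{-1}\operatorname{Im}r(it)=O(t^\varepsilon)$ *as* $t\downarrow0$.

**Assumption 4 (Fat tails):** *$q(t)\sim c_Vt^\gamma/\Gamma(\gamma+1)$ as $t\downarrow0$, for some $c_V,\gamma>0$.*

Under Assumption 3, $V$ has a density $f$ that is analytic in the strip $|\operatorname{Im}v|<b$. Under Assumption 4, $f(v)\sim c_V|v|^{-\gamma-1}$ (see Appendix 4). We set

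$$a=\frac{\pi}{2b},\qquad k(y)=-\int_0^\infty e^{-t|y|}q(t)\,dt,\quad y\ne0. \tag{3}$$

The function $k$ is the kernel of the inverse of $A$ away from the origin. The main examples are verified in Appendix 1.

| Law of $V$ | $b$ | Tail of $k$ |
|---|---|---|
| Standard logistic | $\pi$ | $k=0$ |
| Symmetric normal inverse Gaussian | its scale parameter | exponential |
| Student with $\gamma>0$ degrees of freedom | $\sqrt\gamma$ | $k\sim-f$; Assumption 4 holds |

Assumption 3 is preserved by rescaling and by sums of independent variables.

Assumptions 1–3 identify $\varphi_0$. If $h$ is bounded and $Ah=0$ on $[-1,1]$, then $Ah=0$ on $\mathbb R$ by analyticity. Since $\chi$ has no zero, Wiener's Tauberian theorem gives $h=0$.

### 2.3 Links with the literature

*Minimax theory.* Chen and Reiss (2011) obtain $L^2$ rates, Chen and Christensen (2018) sup-norm rates, and Breunig and Johannes (2016) rates for functionals. Meunier, Li, Christensen and Gretton (2024) and Baquet and Van Bever (2026) study kernel methods. These papers take as given a link between the operator and a smoothness scale. Abstract links can express very slow rates, but they leave open which link a given distribution satisfies. We start from the distribution.

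*Completeness.* D'Haultfoeuille (2011) gives conditions for completeness in additive models with an instrument of large support. Hu and Shiu (2018) give further conditions, including for convolution designs. Canay, Santos and Shaikh (2013) show that complete distributions can be approximated by incomplete ones. Our designs are fixed and identified, and the issue is the rate.

*Control functions.* If $Y-\varphi_0(X)$ and $V$ were jointly independent of $Z$, the method of Newey, Powell and Vella (1999) would apply. We impose only the restriction (2).

*Tools.* The reduction of minimax risk to a modulus of continuity follows Donoho (1994). The factor $e^{-\pi|x|/2b}$ for analytic continuation along a strip is classical; see Trefethen (2020). Local inversion of the logistic convolution belongs to the theory of Hirschman and Widder (1955). Continuation of Fourier transforms to a half-plane is used for bell-shaped densities by Kwaśnicki (2020). The relation $k\sim-f$ is akin to the tail theorems of Chover, Ney and Wainger (1973). What we add is the interaction between the horizon and the tail of $k$, which determines the risk at the center of the data.

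## 3 A lower bound for fat-tailed errors

The first result requires neither symmetry nor analyticity, and it allows any instrument. Let $z_T$ be the larger of $1$ and the $(1-1/T)$-quantile of $Z$.

**Theorem 1:** *Let Assumption 1 hold. Suppose that $E|V|<\infty$ and that, for some $b,c_1>0$,*

$$|\chi(\xi)|\ge c_1e^{-b|\xi|}\ \ (\xi\in\mathbb R),\qquad P[V>3t]\ge c_1P[V>t]>0\ \ (t\ge1).$$

*Then, for every $x\in\mathbb R$, there is $c>0$ such that for all large $T$,*

$$\mathcal R_T(x)\ge c\,P[V>z_T+\log\log T].$$

*The same holds if $\Theta$ is replaced by the real functions that extend holomorphically, with modulus at most $B$, to any given strip around the real axis.*

**Proof:** See Appendix 3.

With a tail of index $\gamma$, the bound is $(\log\log T)^{-\gamma}$ for a bounded instrument and $(\log T)^{-\gamma/2}$ for a Gaussian one. The proof applies unchanged to $X=g(\tilde Z)+V$, with $\tilde Z$ of any dimension and independent of $V$, by setting $Z=g(\tilde Z)$.

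The mechanism is as follows. Raise $\varphi_0$ by one unit beyond a distant point $R$. This raises $E[\varphi_0(X)\mid Z]$ by about $P[V>R]$, which can be offset by lowering $\varphi_0$ by about $P[V>R]$ near the center. The proof shows that the cancellation can be made accurate to within $\exp(-e^{cR})$. The two changes together are then undetectable once $R$ is a multiple of $\log\log T$.

## 4 Sharp minimax rates

### 4.1 The estimator

We use the integrated moment criterion of Domínguez and Lobato (2004),

$$Q_T(\varphi)=\int_{-1}^1\Big(\frac1T\sum_{t=1}^T\big(Y_t-\varphi(X_t)\big)1\{Z_t\le z\}\Big)^2dz.$$

**Definition 1:** *Let $\Theta_T=\{\varphi\in\Theta:Q_T(\varphi)\le T^{-1/2}\}$. The estimator $\hat L$ is the midpoint of the interval $\{L\varphi:\varphi\in\Theta_T\}$, and it is zero if $\Theta_T$ is empty.*

### 4.2 The local resolution

Define

$$N_T(x)=e^{-a|x|}\log T.$$

**Theorem 2:** *Under Assumptions 1–3 there are $c,C,T_0$ such that, for all $x\in\mathbb R$ and $T\ge T_0$,*

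$$c\min\{1,N_T(x)^{-s}\}\ \le\ \mathcal R_T(x)\ \le\ C\min\{1,N_T(x)^{-s}\}+C\int_{|y|\ge1}|k(y)|\,e^{-cN_T(x+y)}dy. \tag{4}$$

*The estimator of Definition 1 attains the upper bound. If $k(y)=O(e^{-\theta|y|})$ as $|y|\to\infty$ for some $\theta>as$, then*

$$\mathcal R_T(x)\asymp\min\{1,N_T(x)^{-s}\},\quad\text{uniformly in }x.$$

**Proof:** See Appendix 5.

For logistic errors the risk is of order $\min\{1,(e^{|x|/2}/\log T)^s\}$ for every $s$. At a fixed point this is the familiar rate under a geometric spectrum. Keeping the same resolution one unit further from the origin requires replacing $T$ by $T^{e^a}$. The resolution equals one at the horizon (1).

The last term in (4) measures what leaks back to $x$ from beyond the horizon. With fat tails it dominates.

### 4.3 The exact risk under fat tails

Let $L$ be a nonzero local functional. Polynomials are dense in $C^{s-1}$ of a compact interval, so there is a smallest integer $d\ge0$ with $L(x^d)\neq0$. Set $L_d=L(x^d)/d!$.

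**Theorem 3:** *Under Assumptions 1–4, for every $s\ge1$ and every nonzero local functional $L$,*

$$\mathcal R_T(L)\ \sim\ 2B\,c_V\,|L_d|\,\frac{\Gamma(\gamma+d)}{\Gamma(\gamma+1)}\,\Big(\frac{2b}{\pi}\log\log T\Big)^{-\gamma-d}. \tag{5}$$

*The estimator of Definition 1 attains this constant.*

**Proof:** See Appendix 5.

For a point value, (5) reads $\mathcal R_T(x)\sim B\,P[|V|>R_T]$. For a contrast $\varphi_0(x_1)-\varphi_0(x_0)$ it gives $2B|x_1-x_0|f(R_T)$. For a derivative at a point, with $s\ge2$, it gives $2Bf(R_T)$.

The smoothness $s$ does not enter (5). Averaging over an interval does not help either: every local functional has a doubly logarithmic rate.

## 5 The spectrum and the Sobolev eigenfunctions

### 5.1 A constraint that holds in every design

Let $H$ be the space used by GS, consisting of the functions on $[0,1]$ with $\|h\|_H^2=\|h\|^2+\|h'\|^2<\infty$. Here $\|\cdot\|$ is the $L^2[0,1]$ norm. Let $A^*$ be the adjoint of $A:H\to L^2(F_Z)$. Denote by $\nu_1\ge\nu_2\ge\cdots$ the eigenvalues of $A^*A$, and by $\phi_j$ the eigenfunctions, orthonormal in $H$.

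**Proposition 4:** *Every orthonormal basis $(\phi_j)$ of $H$ satisfies $\sum_j\|\phi_j\|^2<\infty$ and $\sum_j\|\phi_j\|=\infty$. Moreover,*

$$\sum_{j>n}\|\phi_j\|^2\ge\frac1{(1+\pi^2)n},\qquad n\ge1.$$

**Proof:** See Appendix 6.

Geometric decay of $\|\phi_j\|$ is thus impossible, and the law $\|\phi_j\|^2\asymp j^{-\beta}$ in Assumption 5(ii) of GS requires $1<\beta\le2$. The value near $2.9$ that GS fit with six basis functions cannot be the asymptotic exponent. Their auxiliary Assumption B.10(i), which asks for $\sum_j\|\phi_j\|<\infty$, cannot hold.

### 5.2 Two designs with a geometric spectrum

Let $V$ be logistic or Student, with distribution function $F$. We map the regressor to $[0,1]$ by $F$. The conditional density of $F(X)$ given $Z=z$, evaluated at $F(x)$, is $f(x-z)/f(x)$. It is bounded and bounded away from zero. In the original variable, the norms become

$$\|h\|^2=\int h^2f,\qquad \|h\|_H^2=\int h^2f+\int (h')^2/f.$$

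Let $\tilde\nu_j$ be the squared singular values of $A:L^2(F_X)\to L^2(F_Z)$.

**Theorem 5:** *Let Assumptions 1 and 2 hold, and let $n\to\infty$.*

(i) *For logistic and for Student errors, $\log(1/\nu_n)\asymp\log(1/\tilde\nu_n)\asymp n$.*

(ii) *For logistic errors, $\sum_{j>n}\|\phi_j\|^2\asymp1/n$.*

(iii) *For Student errors with $\gamma$ degrees of freedom, $\sum_{j>n}\|\phi_j\|^2\asymp(\log n)^{-2\gamma}$. Over the unit ball of $H$, with $E[Y^2]\le2$, the minimax value of $E\|\hat\varphi-\varphi_0\|^2$ is of order $(\log\log T)^{-2\gamma}$.*

**Proof:** See Appendix 6.

In the sense of tail sums, the hyperbolic law holds with $\beta=2$ in the logistic design. It fails for every $\beta$ in the Student design. The rate in (iii) is attained by the element of smallest Sobolev norm in $\Theta_T$, with $\Theta$ replaced by the unit ball. Unless it is zero, this is a TiR estimator tuned by the discrepancy principle.

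Part (iii) concerns a design on a compact rectangle, with a density bounded above and below and an injective operator. A geometric link to the Sobolev scale would give the mean integrated squared error $(\log T)^{-2}$. That link is therefore false in this design.

### 5.3 A faster spectral decay with a better rate

**Proposition 6:** *Let Assumptions 1 and 2 hold with $V=V_0+V_1$, where $V_0$ is Student with $\gamma$ degrees of freedom and $V_1\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $V_0$. Keep the space $H$ of the Student design. Then $\nu_n^{1/n}\to0$, while for every fixed $x$,*

$$\mathcal R_T(x)=O\big((\log T)^{-\min(s,\gamma)/3}\big).$$

**Proof:** See Appendix 6.

The Gaussian component makes high frequencies harder to recover. It also makes $Ah$ an entire function, which pushes the horizon much further out. The second effect is the larger one. We do not claim that the exponent in Proposition 6 is sharp.

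## 6 Concluding remarks

With a bounded instrument, estimating $\varphi_0$ involves both deconvolution and extrapolation. In the designs studied here, the usual logarithmic rate accounts only for the first. When the first-stage error has fat tails, the cost of extrapolation reaches every local feature of the structural function. Under Assumptions 1–4, more smoothness does not reduce this cost.

Our sharp results are limited to a scalar additive first stage with symmetric errors. Theorem 5 controls tail sums and not individual norms. Heteroskedastic first stages, and matching upper bounds in the generality of Theorem 1, remain open.

## Appendix 1

### Verification of the examples

For the logistic law, $r(\xi)=\sinh(\pi\xi)/(\pi\xi)$. Assumption 3 holds with $b=\pi$, $\tau_0=1/2$ and $q=0$.

For the symmetric normal inverse Gaussian law, $r(\xi)=\exp\{b(\sqrt{\theta^2+\xi^2}-\theta)\}$ with $\theta>0$. The function $\sqrt{\theta^2+\xi^2}-\xi$ is bounded on the right half-plane, which gives (i) and (ii). Moreover $q=0$ on $[0,\theta]$, so $k(y)=O(e^{-\theta|y|})$.

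For the Student law, set $\mu=\gamma/2$ and $b=\sqrt\gamma$. In terms of the modified Bessel function $\mathsf K_\mu$,

$$\chi(\xi)=\frac{(b\xi)^\mu\,\mathsf K_\mu(b\xi)}{2^{\mu-1}\Gamma(\mu)},\qquad\xi>0.$$

On $|\arg z|\le\pi/2$, the function $\mathsf K_\mu$ has no zero and $\mathsf K_\mu(z)\sim\sqrt{\pi/2z}\,e^{-z}$ at infinity (Watson (1944), §§15.7 and 7.23). Hence $|r(\xi)|\asymp(1+|\xi|)^{1/2-\mu}e^{b\operatorname{Re}\xi}$ on the closed right half-plane.

We have $(it)^\mu\mathsf K_\mu(it)=-\frac\pi2t^\mu(\mathsf Y_\mu(t)+i\mathsf J_\mu(t))$ and $\mathsf J_\mu(t)\sim(t/2)^\mu/\Gamma(\mu+1)$ as $t\downarrow0$. Therefore

$$q(t)\sim\frac{(bt)^\gamma}{2^\gamma\Gamma(\mu)\Gamma(\mu+1)}.$$

By the duplication formula, Assumption 4 holds with $c_V=b^\gamma\Gamma(\mu+1/2)/(\sqrt\pi\,\Gamma(\mu))$. This is the tail constant of the Student density.

## Appendix 2

### Reduction to a deterministic problem

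Let $\mathcal N(\delta)=\{h\in\Theta:|Ah|\le\delta\text{ on }[-1,1]\}$.

**Lemma A.1:** *Under Assumption 1, every $h\in\Theta$ satisfies*

$$\mathcal R_T(L)^2\ge(Lh)^2\Big(1-\sqrt{T\,E[Ah(Z)^2]}\Big).$$

**Proof:** Let $Y=\pm Ah(Z)+e$, where $e$ is standard normal and independent of $(X,Z)$. Then (2) holds with $\varphi_0=\pm h$. The Kullback–Leibler divergence between the two sample laws $P_\pm$ is $2T\,E[Ah(Z)^2]$. Pinsker's inequality gives

$$\int\min(dP_+,dP_-)\ge1-\sqrt{T\,E[Ah(Z)^2]}.$$

Integrate $(\hat L-Lh)^2+(\hat L+Lh)^2\ge2(Lh)^2$ against $\min(dP_+,dP_-)$. ∎

The same proof applies to any symmetric parameter set and to the loss $\|\cdot\|^2$.

**Lemma A.2:** *Let Assumptions 1 and 2 hold, and let $P[|V|>t]=O(t^{-\varepsilon})$ for some $\varepsilon>0$. There is $c>0$ with the following property. For large $T$, uniformly over (2), outside an event of probability $O(T^{-c})$,*

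$$\varphi_0\in\Theta_T\quad\text{and}\quad(\varphi_1-\varphi_2)/2\in\mathcal N(T^{-c})\ \text{ for all }\varphi_1,\varphi_2\in\Theta_T.$$

*Consequently,*

$$E[(\hat L-L\varphi_0)^2]\le\sup_{h\in\mathcal N(T^{-c})}(Lh)^2+CT^{-c}\sup_{h\in\Theta}(Lh)^2.$$

**Proof:** Since $E\,Q_T(\varphi_0)\le C/T$, we have $P[\varphi_0\notin\Theta_T]\le CT^{-1/2}$.

Let $J_h(z)=E[h(X)1\{Z\le z\}]$, let $\hat J_h$ be its sample analogue, and set $\Delta_T=\sup_{h\in\Theta}\|\hat J_h-J_h\|_{L^2[-1,1]}$. For $M\ge1$,

$$\Big|h(X)-h(-M)-\int_{-M}^Mh'(t)1\{X>t\}\,dt\Big|\le2B\,1\{|X|>M\}.$$

Hence $E\Delta_T\le C(MT^{-1/2}+P[|X|>M])$. Take $M=T^{1/4}$. By Markov's inequality, $\Delta_T\le T^{-c}$ outside an event of probability $O(T^{-c})$.

If $\varphi_1,\varphi_2\in\Theta_T$, then $h=(\varphi_1-\varphi_2)/2$ lies in $\Theta$ and $\|J_h\|_{L^2[-1,1]}\le T^{-1/4}+\Delta_T$. Let $m=\max_{[-1,1]}|Ah|$. Since $Ah$ is Lipschitz, it has one sign and modulus at least $m/2$ on a subinterval of length $cm$. By Assumption 2, $|J_h|\ge cm^2$ at one endpoint of that subinterval. Since $J_h$ is Lipschitz, $\|J_h\|_{L^2[-1,1]}\ge cm^3$. This proves the first claim, with a smaller $c$.

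On this event, $|\hat L-L\varphi_0|$ is at most half the length of $L(\Theta_T)$, which gives the second claim. ∎

## Appendix 3

### Proof of Theorem 1

We use the Fourier transform $\hat g(\xi)=\int e^{-i\xi y}g(y)dy$. For $b'>0$, put

$$a'=\frac\pi{2b'},\qquad G(y)=\exp(-e^{-a'y}).$$

The transform of $G'$ is $\Gamma(1+i\xi/a')$. Up to polynomial factors, this function and its derivative decay like $e^{-b'|\xi|}$. Define the real functions

$$w'(y)=\frac1{2\pi}\int e^{i\xi y}\,\frac{\Gamma(1+i\xi/a')}{\chi(\xi)}\,d\xi,\qquad w(y)=\int_{-\infty}^yw'. \tag{6}$$

Fix a strip of half-width $\ell\ge1$ and choose $b'>2b+\ell$. Since $|\chi'|\le E|V|$, the ratio in (6) and its derivative are square integrable. Thus $w'\in L^1$ and $\int w'=1$. The function $w$ is holomorphic and bounded on the strip, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Integrating $Aw'=G'$ gives $Aw=G$.

Let

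$$W(y)=\frac1D\int_0^Dw(y-t)\,dt. \tag{7}$$

This function has the same limits as $w$, and $0\le AW\le G$. Given $\eta>0$, we have $-\eta\le W\le1+\eta$ on $\mathbb R$ once $D$ is large. Take $\eta=c_1/4$.

For large $R$ we have $W\ge1/2$ on $[R,\infty)$. Split the expectation $AW(-2R)=E[W(V-2R)]$ at $V=R$ and $V=3R$. This gives

$$G(-2R)\ge-\sup_{y\le-R}|W(y)|-\eta P[V>R]+\tfrac12P[V>3R].$$

The tail condition bounds $P[V>R]$ below by a negative power of $R$, whereas $G(-2R)$ is doubly exponentially small. Hence, for all large $R$, there is $y_R\le-R$ with

$$|W(y_R)|\ge\tfrac{c_1}8P[V>R].$$

Now take $R=z_T+|x|+(\log\log T)/a'$ and $h(t)=\epsilon W(t-x+y_R)$. For a small fixed $\epsilon$, the function $h$ lies in the analytic class, and also in $\Theta$ by Cauchy's estimates.

We have $0\le Ah\le\epsilon$ everywhere, and $Ah(z)\le\epsilon G(z-x-R)\le\epsilon/T$ for $z\le z_T$. Thus $T\,E[Ah(Z)^2]\le2\epsilon^2$. Lemma A.1 yields $\mathcal R_T(x)\ge cP[V>R]$. Since $R\le C(z_T+\log\log T)$, the tail condition completes the proof. ∎

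## Appendix 4

### Continuation and inversion

Assumption 3 holds throughout this appendix. We extend $r$ to $\operatorname{Re}\xi<0$ by $r(\xi)=r(-\xi)$, so that $r=1/\chi$ on $\mathbb R$. The notation $r(it)$ always means the boundary value from the right.

**Lemma A.3:** *Let $\rho=r$ and $\tau>0$, or let $\rho=1/r$ and $0<\tau\le\tau_0$. Let $m$ be holomorphic near the strip $|\operatorname{Im}\xi|\le\tau$, with $m\rho$ decaying exponentially in $|\operatorname{Re}\xi|$, uniformly on that strip. For $y\ne0$, with $\pm$ denoting the sign of $y$,*

$$\frac1{2\pi}\int_{\mathbb R}e^{i\xi y}m\rho\,d\xi=-\frac1\pi\int_0^\tau e^{-t|y|}m(\pm it)\operatorname{Im}\rho(it)\,dt+\frac1{2\pi}\int_{\operatorname{Im}\xi=\pm\tau}e^{i\xi y}m\rho\,d\xi. \tag{8}$$

*The $i$th derivative in $y$ of the last term has modulus at most $e^{-\tau|y|}\int_{\operatorname{Im}\xi=\pm\tau}|\xi|^i|m\rho|\,|d\xi|$.*

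**Proof:** Let $y>0$. Move the two real half-lines separately up to $\operatorname{Im}\xi=\tau$. The two vertical segments contribute

$$i\int_0^\tau e^{-ty}m(it)\big(\rho(it)-\rho(-it)\big)dt.$$

By reflection, $\rho(-it)=\overline{\rho(it)}$, which gives (8). For $y<0$, replace $\xi$ by $-\xi$. ∎

Taking $\rho=1/r$ and $m=1$ gives

$$f(v)=\int_0^{\tau_0}e^{-t|v|}\frac{q(t)}{|r(it)|^2}\,dt+O(e^{-\tau_0|v|}).$$

Thus $f(v)=O(|v|^{-1-\varepsilon})$, so Lemma A.2 applies. Since $r(0)=1$, Assumption 4 gives $f(v)\sim-k(v)\sim c_V|v|^{-\gamma-1}$.

For $0<\delta<1$, put $N_\delta(x)=e^{-a|x|}\log(1/\delta)$.

**Lemma A.4 (Continuation):** *If $\|h\|_\infty\le1$, then $u=Ah$ is holomorphic for $|\operatorname{Im}\zeta|<b$, and*

$$|u(\zeta)|\le C(b-|\operatorname{Im}\zeta|)^{-p-1}. \tag{9}$$

*If also $|u|\le\delta$ on $[-1,1]$, then $|u(x)|\le Ce^{-cN_\delta(x)}$ for all $x\in\mathbb R$.*

**Proof:** Apply (8) with $\rho=1/r$ and $m(\xi)=e^{-\eta\xi}$, $|\eta|<b$. We obtain

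$$|f(y+i\eta)|\le C\int_0^{\tau_0}e^{-t|y|}|q(t)|\,dt+Ce^{-\tau_0|y|}(b-|\eta|)^{-p-1}.$$

The right side is integrable in $y$ by Assumption 3(iii). Since $u(\zeta)=\int h(y)f(y-\zeta)dy$, this proves holomorphy and (9).

To remove the growth at the boundary, fix $x$ and define

$$\Phi(\zeta)=\zeta-\frac1a\tanh\frac{a(\zeta-x)}2,\qquad U(\zeta)=u(\Phi(\zeta))\Big(\cosh\frac{a(\zeta-x)}2\Big)^{-2p-2}.$$

For $\zeta=x+t+i\eta$ with $0\le\eta<b$,

$$\operatorname{Im}\Phi(\zeta)=\eta-\frac{\sin a\eta}{a(\cosh at+\cos a\eta)}.$$

Since $2a\eta/\pi\le\sin a\eta\le a\eta$, this lies between $0$ and $b-b/(\pi\cosh at)$. Also $|\cosh(a(\zeta-x)/2)|^2\ge\frac12\cosh at$. By (9) and symmetry, $|U|\le C$ on the whole strip, with $C$ independent of $x$. Moreover $U(x)=u(x)$.

On the real line, $1/2\le\Phi'\le1$ and $|\Phi(t)-t|\le1/a$. So $|U|\le\delta$ on the interval $\Phi^{-1}([-1,1])$. This interval contains one of finitely many unit intervals that do not depend on $x$.

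Map the strip onto the unit disc by $\omega=\tanh(a\zeta/2)$. The two-constants theorem (Ransford (1995), Theorem 4.3.7) bounds $\log|U|$ by the average of its boundary bounds with respect to harmonic measure. Applied to the disc slit along the image of the unit interval, it gives $|U|\le C\delta^c$ for $|\omega|\le1/2$. Hadamard's three-circles theorem then gives $|U|\le C\delta^{c(1-|\omega|)}$ on the whole disc. At $\zeta=x$ we have $1-|\omega|\ge e^{-a|x|}$. ∎

We now invert $A$. Fix an even Schwartz function $K$ with $0\le\hat K\le1$, $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. For $\kappa\ge1$, let

$$K_\kappa(y)=\kappa K(\kappa y)e^{-\kappa y^2/2}.$$

Its transform $m_\kappa$ is the convolution of $\hat K(\cdot/\kappa)$ with the $N(0,\kappa)$ density. It is entire and even. For real $\xi$ and $t$, Gaussian tail bounds give

$$|m_\kappa(\xi+it)|\le e^{[t^2-(|\xi|-2\kappa)_+^2]/2\kappa},\qquad|m_\kappa(\xi+it)-1|\le2e^{[t^2-(\kappa-|\xi|)_+^2]/2\kappa}. \tag{10}$$

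By Cauchy's estimates at zero, each fixed moment of $K_\kappa$ differs from that of the unit mass at zero by $O(e^{-\kappa/2})$. Taylor's formula therefore gives

$$\|K_\kappa*h-h\|_\infty\le C\kappa^{-s}\|h^{(s)}\|_\infty+Ce^{-\kappa/2}\sum_{i<s}\|h^{(i)}\|_\infty. \tag{11}$$

If $h$ is only bounded and Hölder of order $1/2$, the left side is $O(\kappa^{-1/2})$.

**Lemma A.5 (Inversion):** *There are constants $D_0\ge1$ and $C_1$ such that, for all bounded $h$, all $\kappa\ge1$ and all $x$, with $u=Ah$,*

$$\Big|K_\kappa*h(x)-\int_{|y|\ge D_0}k(y)u(x+y)\,dy\Big|\le Ce^{C_1\kappa}\sup_{|y|\le D_0}|u(x+y)|+Ce^{-c\kappa}\|h\|_\infty. \tag{12}$$

*There is also $c_0>0$ with the following property. If $\|h\|_\infty\le1$, $|u|\le\delta$ on $[-1,1]$ and $\kappa=c_0N_\delta(x)\ge1$, then*

$$\Big|K_\kappa*h(x)-\int_{|y|\ge1}k(y)u(x+y)\,dy\Big|\le Ce^{-cN_\delta(x)}. \tag{13}$$

**Proof:** Let $k_\kappa$ be the inverse transform of $m_\kappa r$. By (10) and Assumption 3(i), the integral of $|m_\kappa r|$ over any horizontal line with $|\operatorname{Im}\xi|\le\kappa/2$ is at most $Ce^{C_1\kappa}$. In particular $|k_\kappa|\le Ce^{C_1\kappa}$.

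Apply (8) with $\tau=\kappa/2$, and note that $|m_\kappa(\pm it)-1|\le2e^{-3\kappa/8}$ for $0\le t\le\kappa/2$. For $|y|\ge D_0:=\max(1,4C_1)$ we get

$$|k_\kappa(y)-k(y)|\le2e^{-3\kappa/8}\int_0^\infty e^{-t|y|}|q|\,dt+\int_{\kappa/2}^\infty e^{-t|y|}|q|\,dt+Ce^{-\kappa|y|/4}.$$

The function $q$ is $O(t^\varepsilon)$ at zero and grows at most polynomially. Hence

$$\int_{|y|\ge1}|k|<\infty,\qquad\int_{|y|\ge D_0}|k_\kappa-k|\le Ce^{-c\kappa}.$$

Thus $k_\kappa\in L^1$ and $k_\kappa*f=K_\kappa$, so that $K_\kappa*h=k_\kappa*u$. This proves (12).

For (13), Lemma A.4 gives $\sup_{|y|\le D_0}|u(x+y)|\le Ce^{-c_2N_\delta(x)}$ for some $c_2>0$. Take $c_0=c_2/(2C_1)$, and use that $k$ is bounded on $1\le|y|\le D_0$. ∎

## Appendix 5

### Minimax rates

#### A.5.1 Upper bound in Theorem 2

By Lemma A.2 it suffices to bound $|h(x)|$ for $h\in\mathcal N(\delta)$ with $\delta=T^{-c}$. The remainder in that lemma is negligible, since $N_T(x)\le\log T$.

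Here $N_\delta$ is a fixed multiple of $N_T$. If $c_0N_\delta(x)$ is bounded, use $|h(x)|\le B$. Otherwise combine (11), (13) and Lemma A.4, applied to $h/B$. This gives the right side of (4).

For the last assertion, note that $N_T(x+y)\ge e^{-a|y|}N_T(x)$. Hence

$$e^{-cN_T(x+y)}\le Ce^{as|y|}\min\{1,N_T(x)^{-s}\},$$

and $|k(y)|e^{as|y|}$ is integrable over $|y|\ge1$ when $\theta>as$.

#### A.5.2 Lower bound in Theorem 2

For $x$ in a bounded set, take $h(t)=BM^{-s}\cos M(t-x)$ with $M=C\log T$. Then $|Ah|\le B\chi(M)\le1/T$, and Lemma A.1 applies. For large $|x|$ we construct a function that oscillates near $x$ and whose image under $A$ decays doubly exponentially away from $x$.

*Step 1: construction.* For $M\ge1$, let

$$u(\zeta)=\exp\big(M-M\cosh a\zeta-M\zeta^2\big).$$

Then $u(0)=1$, and $0<u(t)\le e^{-Mt^2}$ on $\mathbb R$. For $0\le\eta\le b+1$ we have $\cos a\eta\ge-a(\eta-b)_+$, and therefore

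$$|u(t+i\eta)|\le\exp\big(CM-Mt^2+aM(\eta-b)_+\cosh at\big).$$

For $\xi\ge2aM$, define $t_\xi\ge0$ by $aM\cosh at_\xi=\xi/2$. Then $t_\xi\ge a^{-1}\log(\xi/2aM)$. In $\hat u(\xi)=\int u(\zeta)e^{i\xi\zeta}d\zeta$, move the contour to height $b+1$ over $|t|\le t_\xi$ and to height $b$ elsewhere, with two vertical segments in between. This gives

$$|\hat u(\xi)|\le Ce^{-b\xi+CM}\big(e^{-\xi/2}+e^{-Mt_\xi^2}\big).$$

Use Assumption 3(i) and the substitution $\xi=2aM\lambda$. For a large constant $C_2$ and all $M\ge1$, we obtain

$$\int_{|\xi|>C_2M}(1+|\xi|)^s|\hat u\,r|\,d\xi\le1. \tag{14}$$

Let $h$ be the inverse transform of $\hat u\,r$. It is real, it vanishes at infinity, and $Ah=u$. Thus $S:=\|h\|_\infty\ge u(0)=1$. Split its spectrum at $|\xi|=C_2M$. Bernstein's inequality and (14) give

$$\|h^{(i)}\|_\infty\le CM^iS,\qquad i\le s.$$

*Step 2: location of the maximum.* Take $\kappa=C_3M$ with $C_3$ large. By (11) with $s=1$, we have $|K_\kappa*h-h|\le S/4$. By (12) and $\int u\le\sqrt{\pi/M}$, for $|t|\ge D_1>D_0$,

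$$|K_\kappa*h(t)|\le Ce^{C_1C_3M-M(D_1-D_0)^2}+Ce^{-cM}S+CM^{-1/2}.$$

For suitable constants $D_1$ and $M_0$, this is at most $S/4$ when $M\ge M_0$. Hence $|h|$ attains its maximum at a point $t^*$ with $|t^*|\le D_1$.

*Step 3: translation.* For small $c$, the function $h_x(t)=cM^{-s}h(t-x+t^*)/S$ lies in $\Theta$, and $|h_x(x)|=cM^{-s}$. If $|x|$ exceeds a constant, then for $|z|\le1$,

$$|Ah_x(z)|\le u(z-x+t^*)\le\exp(-cMe^{a|x|}).$$

With $M=\max\{M_0,CN_T(x)\}$, this is at most $1/T$. Lemma A.1 completes the proof. ∎

#### A.5.3 Upper bound in Theorem 3

Write $C_L=2c_V|L_d|\Gamma(\gamma+d)/\Gamma(\gamma+1)$. Let the measures defining $L$ be supported in $I=[-M+1,M-1]$, with $M\ge2$. Take $h\in\mathcal N(T^{-c})$ and $u=Ah$, and define on $I$

$$g(x)=\int_{|y|>M}k(y-x)u(y)\,dy.$$

By Lemma A.4, $u$ is polynomially small in $T$ on $[-M,M]$. So (11) and (13) give $\sup_I|h-g|\le C(\log T)^{-s}$.

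Every derivative of $k$ is integrable over $|y|\ge1$. Hence $h-g$ is bounded in $W^{s,\infty}(I)$. By interpolation, $\|h-g\|_{C^{s-1}(I)}\le C/\log T$. Thus

$$Lh=\int_{|y|>M}k_L(y)u(y)\,dy+O(1/\log T),\qquad k_L(y):=L[k(y-\cdot)]. \tag{15}$$

For $\pm y>M$, (3) gives

$$k_L(y)=-\int_0^\infty e^{-t|y|}L[e^{\pm tx}]\,q(t)\,dt.$$

As $t\downarrow0$ we have $L[e^{\pm tx}]\sim(\pm t)^dL_d$, and in general $|L[e^{\pm tx}]|\le C(1+t)^se^{(M-1)t}$. Assumption 4 then yields

$$|k_L(y)|\sim c_V|L_d|\frac{\Gamma(\gamma+d+1)}{\Gamma(\gamma+1)}|y|^{-\gamma-d-1},\qquad\int_{|y|>R}|k_L|\sim C_LR^{-\gamma-d}.$$

Fix $\eta\in(0,1)$. On $|y|\le(1-\eta)R_T$, Lemma A.4 gives $|u(y)|\le C\exp(-c(\log T)^\eta)$. This is smaller than any power of $1/R_T$. Elsewhere $|u|\le B$. By (15),

$$\sup_{h\in\mathcal N(T^{-c})}|Lh|\le BC_L\big((1-\eta)R_T\big)^{-\gamma-d}(1+o(1)).$$

Apply Lemma A.2 and let $\eta\downarrow0$.

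#### A.5.4 Lower bound in Theorem 3

Take any $b'>b$ and define $w$ by (6). The integrand decays exponentially, so $w'$ and all its derivatives are bounded. Apply (8) with $\rho=r$, $m(\xi)=\Gamma(1+i\xi/a')$ and $\tau=a'/2$. This gives

$$|w'(y)|\le C(1+|y|)^{-\gamma-1}. \tag{16}$$

So $w$ is well defined, has limits $0$ and $1$, and satisfies $Aw=G$. Integrating (8) from $-\infty$ gives, for $y<0$,

$$w(y)=-\int_0^\tau e^{ty}\,\Gamma(1+t/a')\,\frac{q(t)}t\,dt+O(e^{\tau y}).$$

Each derivative of the remainder is also $O(e^{\tau y})$. Consequently, as $R\to\infty$,

$$L[w(\pm x-R)]\sim-(\pm1)^dc_VL_d\frac{\Gamma(\gamma+d)}{\Gamma(\gamma+1)}R^{-\gamma-d}. \tag{17}$$

The average $W$ in (7) also satisfies (17). Its derivatives of order $i\ge1$ are

$$W^{(i)}(y)=\frac{w^{(i-1)}(y)-w^{(i-1)}(y-D)}D.$$

Given $\eta>0$, choose $D$ so large that $|W|\le1+\eta$ and $|W^{(i)}|\le1/2$ for $1\le i\le s$. Set

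$$R=1+\frac{\log\log T}{a'},\qquad h(x)=\frac B{1+2\eta}\Big(W(x-R)+(-1)^dW(-x-R)\Big).$$

At each $x$, one of the two arguments of $W$ is at most $-R$. Hence $h\in\Theta$ for large $T$. On $[-1,1]$ we have $|Ah|\le2B\,G(1-R)=2B/T$. Lemma A.1 and (17) give

$$\mathcal R_T(L)\ge\frac{BC_L}{1+2\eta}\Big(\frac{b'}bR_T\Big)^{-\gamma-d}(1+o(1)).$$

Let $\eta\downarrow0$ and $b'\downarrow b$. ∎

## Appendix 6

### Spectral results

#### A.6.1 Proof of Proposition 4

Define the operator $\mathcal E$ on $H$ by $\langle\mathcal Eg,h\rangle_H=\langle g,h\rangle$. Its eigenfunctions are $\cos(\pi ix)$, with eigenvalues $(1+\pi^2i^2)^{-1}$, $i\ge0$. For any orthonormal basis, $\sum_j\|\phi_j\|^2$ is the trace of $\mathcal E$, which is finite.

By Ky Fan's maximum principle, $\sum_{j\le n}\|\phi_j\|^2$ is at most the sum of the $n$ largest eigenvalues. Hence

$$\sum_{j>n}\|\phi_j\|^2\ge\sum_{i\ge n}\frac1{1+\pi^2i^2}\ge\frac1{(1+\pi^2)n}.$$

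Suppose that $\sum_j\|\phi_j\|<\infty$. After decreasing rearrangement, $\|\phi_j\|=o(1/j)$. The tail sum would then be $o(1/n)$, a contradiction. ∎

#### A.6.2 Proof of Theorem 5

Every $h$ in the unit ball of $H$ satisfies

$$\|h\|_\infty\le C,\qquad\int|h'|\le1,\qquad|h(x)-h(y)|\le|F(x)-F(y)|^{1/2}. \tag{18}$$

In particular, $A$ is injective on $H$.

*Part (i).* For both laws, $|f(x-\zeta)|\le Cf(x)$ when $\zeta$ lies in a fixed complex neighborhood of $[-1,1]$. So $Ah$ is holomorphic there and bounded by $C\|h\|$. Truncating its Chebyshev series approximates $A$ by an operator of rank $n$ with error $Ce^{-cn}$. The $L^2(F_X)$ norm is equivalent to $\|\cdot\|$, so $\nu_n\le C\tilde\nu_n\le Ce^{-cn}$.

For the reverse bound, consider the $n$-dimensional space of functions $u(\zeta)=P(\zeta)e^{-n\zeta^2}$, with $P$ a real polynomial of degree less than $n$. Normalize $\|u\|_{L^2(F_Z)}=1$. Expanding $P$ in Legendre polynomials gives $|P(\zeta)|\le e^{Cn}(1+|\zeta|)^n$. Therefore

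$$|u(t+i\eta)|\le e^{Cn-t^2/2},\qquad|\eta|\le b+1.$$

It follows that $\hat u$ is entire, with $|\hat u(\xi)|\le e^{Cn-(b+1)|\operatorname{Re}\xi|}$ for $|\operatorname{Im}\xi|\le1$.

Let $h$ be the inverse transform of $\hat u\,r$, so that $Ah=u$. Lemma A.3 with $\tau=1$ gives

$$|h(y)|+|h'(y)|\le e^{Cn}\Big(\int_0^1e^{-t|y|}|q(t)|\,dt+e^{-|y|}\Big)\le e^{Cn}f(y).$$

Hence $\|h\|_H\le e^{Cn}$. The max-min principle yields $\nu_n\ge e^{-Cn}$.

*A pointwise envelope.* Define

$$\Omega_\delta(x)=\sup\{|h(x)|:\ \|h\|_H\le1,\ |Ah|\le\delta\text{ on }[-1,1]\}.$$

By (18), we have $\Omega_\delta\le C$, and the functions $h$ are uniformly Hölder of order $1/2$. Lemmas A.4 and A.5 therefore give

$$\Omega_\delta(x)\le CN_\delta(x)^{-1/2}+C\int_{|y|\ge1}|k(y)|e^{-cN_\delta(x+y)}dy. \tag{19}$$

The sum $\sum_{j>n}\phi_j(x)^2$ is the supremum of $h(x)^2$ over unit vectors $h$ in the closed span of $\{\phi_j:j>n\}$. Such vectors satisfy $\|Ah\|^2_{L^2(F_Z)}\le\nu_{n+1}$, and $Ah$ is Lipschitz by (9). Hence, for large $n$,

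$$\sum_{j>n}\|\phi_j\|^2\le\int\Omega_\delta^2f,\qquad\delta=e^{-cn}. \tag{20}$$

*Part (ii).* For the logistic law, $k=0$ and $a=1/2$. By (19), $\Omega_\delta(x)^2\le Ce^{|x|/2}/n$, and $\int e^{|x|/2}f<\infty$. This is the upper bound. Proposition 4 gives the lower bound.

*Part (iii), upper bounds.* Put $R=a^{-1}\log\log(1/\delta)$. For $|x|\le R/2$, split the integral in (19) at $|y|=R/4$. This gives $\Omega_\delta(x)\le CR^{-\gamma}$. For $|x|>R/2$, the last inequality in (18) then gives $\Omega_\delta(x)\le CR^{-\gamma/2}$. Since $P[|V|>R/2]\le CR^{-\gamma}$,

$$\int\Omega_\delta^2f\le CR^{-2\gamma}. \tag{21}$$

Together with (20), this bounds the tail sum by $C(\log n)^{-2\gamma}$.

The first claim of Lemma A.2 also holds when $\Theta$ is the unit ball of $H$. Indeed, $\int|h'|\le1$ and $\sup_t|\cdot|$ may be replaced by a weighted integral: by Cauchy–Schwarz,

$$\|\hat J_h-J_h\|_{L^2}\le|h(-\infty)|\,\|\hat J_1-J_1\|_{L^2}+\Big(\int\|\hat J_{1_{(t,\infty)}}-J_{1_{(t,\infty)}}\|_{L^2}^2f(t)\,dt\Big)^{1/2}.$$

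Thus $E\Delta_T\le CT^{-1/2}$, and $Ah$ is Lipschitz by (9). The rest of that proof is unchanged. Let $\hat\varphi$ be the element of smallest norm in $\Theta_T$, or zero if this set is empty. By (21), $E\|\hat\varphi-\varphi_0\|^2\le C(\log\log T)^{-2\gamma}$.

*Part (iii), lower bounds.* Take $w$ from Section A.5.4 with $b'=2b$, and set

$$h(x)=\frac1R\int_R^{2R}w(x-t)\,dt.$$

On $[-1,1]$ we have $0\le Ah\le G(1-R)$. For large $R$, $h\ge1/2$ on $[3R,\infty)$, so $\|h\|^2\ge cR^{-\gamma}$.

Moreover $|h'|\le C/R$ everywhere, and (16) gives $|h'(x)|\le C|x|^{-\gamma-1}$ for $|x|\ge4R$. Since $1/f(x)\le C(1+|x|)^{\gamma+1}$, we get $\|h\|_H^2\le CR^\gamma$. The normalized function $g=h/\|h\|_H$ thus satisfies

$$\|g\|^2\ge cR^{-2\gamma},\qquad|Ag|\le CR^{\gamma/2}G(1-R)\ \text{ on }[-1,1].$$

With $R=1+(\log\log T)/a'$, the argument of Lemma A.1 gives the minimax lower bound.

Next take $R=1+2(\log n)/a'$, so that $G(1-R)=e^{-n^2}$. Let $\Pi g$ be the projection of $g$ in $H$ on $\phi_1,\dots,\phi_n$. By part (i),

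$$\|\Pi g\|_H^2\le\|Ag\|^2_{L^2(F_Z)}/\nu_n\le e^{-n}$$

for large $n$. Cauchy–Schwarz then gives

$$\sum_{j>n}\|\phi_j\|^2\ge\|g-\Pi g\|^2\ge c(\log n)^{-2\gamma}.\qquad∎$$

#### A.6.3 Proof of Proposition 6

Let $\|h\|_\infty\le1$, and put $u_0(z)=E[h(z+V_0)]$ and $u=Ah$. Then $u$ is the convolution of $u_0$ with the $N(0,\sigma^2)$ density. It is entire, with $|u(\zeta)|\le e^{|\zeta|^2/2\sigma^2}$. Chebyshev truncation, with arbitrarily large ellipses, gives $\nu_n^{1/n}\to0$.

Suppose now that $|u|\le\delta$ on $[-1,1]$, with $\delta$ small. Put $\Lambda=\log(1/\delta)$ and $R=\Lambda^{1/3}$. Apply the three-circles theorem to $u((\omega+1/\omega)/2)$ with radii $1$, $3R$ and $6R$. For $|\zeta|\le R$ we obtain

$$\log|u(\zeta)|\le CR^2-\frac{\Lambda\log2}{\log6R}\le-\Lambda^{5/6}.$$

Let $\kappa=R/(4\sigma^2)$ and

$$S_\kappa(y)=\frac{\sin\kappa y}{\pi y}e^{-y^2/4\sigma^2},\qquad M_\kappa(y)=\frac{\sqrt2}{2\pi}\int_{-\kappa}^\kappa e^{-\sigma^2t^2}e^{-(y-2i\sigma^2t)^2/2\sigma^2}dt.$$

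The convolution of $M_\kappa$ with the $N(0,\sigma^2)$ density equals $S_\kappa$. Hence $S_\kappa*u_0=M_\kappa*u$. Also $|M_\kappa(y)|\le\kappa e^{\sigma^2\kappa^2-y^2/2\sigma^2}$. Splitting the convolution at $|y|=R/2$ gives, on $[-R/2,R/2]$,

$$|S_\kappa*u_0|\le C\kappa\,e^{R^2/16\sigma^2}\big(e^{-\Lambda^{5/6}}+e^{-R^2/8\sigma^2}\big)\le e^{-cR^2}.$$

By (9), $u_0$ is bounded on $|\operatorname{Im}\zeta|\le b/2$. Write the sine in $S_\kappa$ as two exponentials and move their contours to the two edges of this strip. The pole at zero contributes $u_0$, so $\|S_\kappa*u_0-u_0\|_\infty\le Ce^{-\kappa b/2}$. Therefore $|u_0|\le e^{-cR}$ on $[-R/2,R/2]$.

Finally, let $h\in\mathcal N(\delta)$. Apply the preceding bound, (11) and (13) to $h/B$, using the Student operator. For fixed $x$,

$$|h(x)|\le CR^{-s}+C\int_{|y|\ge R/4}|k(y)|\,dy\le C(R^{-s}+R^{-\gamma}).$$

Lemma A.2, with $\delta=T^{-c}$, completes the proof. ∎
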